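# A UNIFORM DUAL EXACT PENALTY FUNCTION FOR CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual penalty function of Han and Mangasarian converts a strictly convex quadratic program into the maximization of a concave quadratic function under sign constraints only. Its Hessian is independent of the cost vector and the right-hand side. We show that, with auxiliary variables, the same can be done for every convex quadratic program, including every linear program, and for every monotone linear complementarity problem. For all real cost vectors and right-hand sides, one fixed linear map carries the maximizers onto the set of primal-dual solutions. For rational matrices the function can be constructed in polynomial time. Convexity is necessary when the feasible regions are bounded, and certain linear programs with $6k$ nonzero matrix entries require at least $k^2$ nonnegative variables. If the penalty parameter may depend on the cost vector and right-hand side, then linearly many variables suffice to recover a solution of any solvable convex quadratic program.

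AMS Subject Classifications: 90C20, 90C31, 90C33

Key Words: Quadratic programming, linear complementarity, exact penalty functions, parametric programming, Diophantine approximation

## 1. Introduction

The parameter that makes a penalty function exact ordinarily depends on all the data of the problem. An exception is the function which Han and Mangasarian [5] associate with the quadratic program

$$\underset{x\in R^n}{\text{minimize}}\quad \tfrac12x^TCx+d^Tx\qquad\text{subject to}\quad Ax\le b \tag{1}$$

where $C$ is symmetric and $A$ is $m\times n$, namely

$$\phi(x,u,\gamma):=\tfrac12x^TCx+d^Tx+u^T(Ax-b)-\tfrac\gamma2\|Cx+A^Tu+d\|^2. \tag{2}$$

If $C$ has least eigenvalue $\bar\rho>0$ and $\gamma>1/\bar\rho$, then $\phi$ is concave and its maximizers on $R^n\times R^m_+$ are precisely the Karush-Kuhn-Tucker (KKT) points of (1) [5, Theorems 1 and 6]. One Hessian thus serves for all $b$ and $d$. We ask whether this property can survive when $C$ is singular.

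To make the question precise, consider the problem

$$\underset{y\in R^{n_0}\times R^{m_0}_+}{\text{maximize}}\quad -\tfrac12y^TFy+y^Tr(b,d) \tag{3}$$

together with a matrix $P$. Here $F$ is symmetric positive semidefinite, $r$ is affine, and $F$, $r$, $P$ depend on $C$ and $A$ only. We call (3) a *uniform exact penalty problem* for $(C,A)$ if, whenever (1) is solvable, (3) is solvable and $Py$ solves (1) for every solution $y$ of (3).

The usual remedies for a singular $C$ do not give such a problem. A linear program can be perturbed exactly by $\frac\varepsilon2\|x\|^2$ [14], which is how it is treated in [5], but the admissible $\varepsilon$ depends on $b$ and $d$. Least squares applied to the primal-dual system of a linear program puts $b$ and $d$ in the Hessian through the duality gap. For monotone complementarity problems, Subramanian [19] combines a dual penalty with Tikhonov regularization and obtains a sequence of quadratic programs.

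Both the difficulty and its remedy can be seen in the problem of minimizing $dx$ over $0\le x\le1$. The solution jumps at $d=0$, so no fixed strictly convex perturbation reproduces it. Consider, however, the strictly convex program

$$\text{minimize}\quad \pi+\tfrac12(\pi-\xi)^2+\tfrac12\xi^2\qquad\text{subject to}\quad \pi\ge0,\ \ \pi\ge-d,\ \ \xi\ge0,\ \ \xi\ge-d.$$

Its solution $\pi=\xi=\max\{0,-d\}$ is continuous, but the *multipliers* of the constraint $\pi\ge-d$ are exactly the solutions of the linear program. Since (2) recovers multipliers, its application to this program gives a uniform exact penalty problem. In general the primal solution jumps with $d$ and the dual solution jumps with $b$, across exponentially many hyperplanes. We show that all these jumps can still be reproduced by the multipliers of one strictly convex program, and that this program has polynomial size when $C$ and $A$ are rational.

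The closest earlier results concern continuous functions. Hempel, Goulart and Lygeros [6] obtain every continuous piecewise affine function from a parametric quadratic program. Discontinuous functions are obtained in [15], but only as one optimal solution among others. Hertrich and Loho [7] relate piecewise linear circuits to differences of linear programs, and the recent preprint [20] builds such circuits of polynomial size from efficient optimization algorithms. Scaled binary encodings and shifted grids, which appear in [20] (see also [3]), are used in our Lemmas 3 and 4, and we claim no novelty for those devices. The expansion that begins Lemma 5 is a continuous version of that of Frank and Tardos [4]. Because our solution maps need have no continuous selection, three further steps are required. We split the data continuously into pieces that lie in all the relevant cones containing the data (Lemma 5), couple the pieces two at a time (Lemma 2), and realize the resulting system as a set of multipliers (Theorem 1).

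Section 2 gives these constructions for the monotone linear complementarity problem, together with a much smaller one that is not uniform. Section 3 applies them to (1), and proves the necessity of convexity for bounded feasible regions and a quadratic lower bound on $m_0$.

Our notation is as follows. The symbols $x_+$, $x_-=(-x)_+$ and $|x|$ are understood componentwise, for matrices as well as vectors. A norm without subscript is Euclidean, and $e$ is a vector of ones. The support of a vector is the set of indices of its nonzero components, and $E_J$ consists of the columns of $E$ indexed by $J$. A bracketed statement such as $[i\notin T]$ equals 1 if it is true and 0 otherwise. Polynomial time refers to the binary length of rational data.

## 2. The General Monotone Complementarity Problem

Let $M$ be an $N\times N$ positive semidefinite matrix, not necessarily symmetric. For $q\in R^N$ we consider the problem

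$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{4}$$

Put $\zeta=(z,w)$ and $E=(-M\ \ I)$. The solution set $S(q)$ consists of the $\zeta\ge0$ with $E\zeta=q$ whose support contains no complementary pair $\{i,N+i\}$.

Problem (4) is solvable whenever its inequalities are consistent. If $\bar z$ is one solution, then the solutions are the feasible $z$ with $(M+M^T)(z-\bar z)=0$ and $q^T(z-\bar z)=0$ [1, Theorems 3.1.2 and 3.1.7]. Now $v\ge0$ and $M^Tv\le0$ imply $v^TMv=0$, and hence $(M+M^T)v=0$. A nonempty $S(q)$ is therefore the sum of the convex hull of its extreme points and the cone $\{(v,Mv)\mid v\in\Omega(q)\}$, where

$$\Omega(q):=\{v\mid v\ge0,\ M^Tv\le0,\ q^Tv=0\}. \tag{5}$$

Let $T(q)$ be the union of the supports of the elements of $S(q)$. Since $S(q)$ is convex, $T(q)$ contains no complementary pair.

Call an index set $J$ *basic* if it contains no complementary pair and $E_J$ has independent columns. The support of an extreme point of $S(q)$ is basic. Let $\Gamma_J$ be the cone generated by the columns of $E_J$. Fix a finite set $\mathcal V\subset R^N$ such that, for each basic $J$, the cone $\Gamma_J$ is an intersection of halfspaces $\{q\mid v^Tq\ge0\}$ with $v\in\mathcal V$. We say that $Q$ *conforms* to $q$ if

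$$v\in\mathcal V,\quad v^Tq\ge0\quad\Rightarrow\quad v^TQ\ge0. \tag{6}$$

In that case $Q$ belongs to every such $\Gamma_J$ that contains $q$.

By a *network* we mean a system

$$\xi=(W\xi+Vq)_+ \tag{7}$$

in which $|W|$ has spectral radius less than 1, as in [2]. The right side is a contraction in a weighted maximum norm, so (7) has a unique solution $\xi(q)$. Any fixed linear function of $\xi(q)$ is called an *output*. Outputs may be fed into a further network, since the combined matrix is block triangular. In this way $q=q_+-q_-$ can be made an output, as can maxima and minima of outputs.

Our first lemma is a version, stable under changes of the cost, of Mangasarian's solution of special complementarity problems by a single linear program [12].

**Lemma 1** (A network as a linear program)

For each network there is a $c\ge\frac12e$ with the following property. For every $q$ and every $f$ with $\|f-c\|_\infty\le\frac12$, there exist $\mu^0,\mu^1\ge0$ such that, at $\xi=\xi(q)$,

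$$f=\mu^0+(I-W)^T\mu^1,\qquad \xi^T\mu^0=0,\qquad(\xi-W\xi-Vq)^T\mu^1=0.$$

**Proof**

Let $a=(I-|W|^T)^{-1}e\ge e$ and $c=W_-^Ta+\frac12e$. Let $D$ be diagonal with $D_{ii}=[\xi_i>0]$. For $0\le\mu\le a$ we have

$$-W_-^Ta\le W^TD\mu\le W_+^Ta,\qquad W_-^Ta\le f\le W_-^Ta+e.$$

Hence $\mu\mapsto f+W^TD\mu$ maps the box $0\le\mu\le a$ into itself and has a fixed point $\mu$ there. Take $\mu^1=D\mu$ and $\mu^0=(I-D)\mu$. □

A *conformal decomposition* consists of numbers $\lambda_k=\lambda_k(q)\ge0$ and vectors $Q_k=Q_k(q)$, $k=1,\dots,K$, the latter drawn from a fixed finite set, such that for all $q\in R^N$

$$q=\sum_{k=1}^K\lambda_kQ_k,\qquad Q_k\text{ conforms to }q\text{ whenever }\lambda_k>0. \tag{8}$$

Let $z(Q)$ be the $z$ part of a chosen element of $S(Q)$, or zero if there is none. A network *realizes* the decomposition if its outputs include

$$\lambda_k,\qquad\lambda_kQ_k,\qquad\lambda_kz(Q_k),\qquad s_{ki}:=\sum_{l=1}^K\min\{\lambda_k,\lambda_l\}\,[i\notin T(Q_k+Q_l)] \tag{9}$$

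for all $k$ and $i$. Choose $\Lambda$ so that $e^T\zeta\le\Lambda$ whenever $\zeta\ge0$ has basic support and $E\zeta$ is a possible value of some $Q_k$. Let $Z(q)$ be the set of $h=(\zeta^1,\sigma_1,\dots,\zeta^K,\sigma_K)\ge0$ satisfying

$$E\zeta^k=\lambda_kQ_k,\qquad e^T\zeta^k+\sigma_k=\Lambda\lambda_k,\qquad s_{ki}\zeta^k_i=0\qquad\text{for all }k,i. \tag{10}$$

For fixed $q$ this is a linear system in $h$.

**Lemma 2** (Pairwise coupling)

If $S(q)\ne\emptyset$, then $\{\sum_k\zeta^k\mid h\in Z(q)\}$ is a convex subset of $S(q)$ which contains all the extreme points of $S(q)$.

**Proof**

Convexity is clear. Let $h\in Z(q)$. If $\lambda_k=0$ then $\zeta^k=0$. If $\lambda_k,\lambda_l>0$, where $k=l$ is allowed, then $\zeta^k$ and $\zeta^l$ are both supported in $T(Q_k+Q_l)$. Hence the support of $\sum_k\zeta^k$ contains no complementary pair. Since $E\sum_k\zeta^k=q$, the sum lies in $S(q)$.

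Now let $\zeta$ be an extreme point with support $J$. Then $q\in\Gamma_J$. For each $k$ with $\lambda_k>0$, conformity gives $Q_k=E\tilde\zeta^k$ with $\tilde\zeta^k\ge0$ supported in $J$. For two such indices, $\tilde\zeta^k+\tilde\zeta^l\in S(Q_k+Q_l)$, so $\tilde\zeta^k$ is supported in $T(Q_k+Q_l)$. The vectors $\zeta^k=\lambda_k\tilde\zeta^k$, with $\zeta^k=0$ when $\lambda_k=0$, therefore satisfy (10) for suitable $\sigma_k\ge0$. Their sum is $\zeta$ because $E_J$ has independent columns. □

We can now obtain the whole solution set of (4) from a strictly convex program in which $q$ occurs only on the right-hand side.

**Theorem 1** (Solutions of (4) as multipliers)

Let $M$ be positive semidefinite. There exist matrices $\hat A,\hat B,\hat P$ and a symmetric matrix $\hat C$ with all eigenvalues at least 1, depending on $M$ only, such that for every $q\in R^N$ the set $S(q)$ consists exactly of the vectors $\hat P\hat u$, where $(\hat x,\hat u)$ ranges over the KKT points of

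$$\text{minimize}\quad\tfrac12\hat x^T\hat C\hat x\qquad\text{subject to}\quad\hat A\hat x\le\hat Bq. \tag{11}$$

**Proof**

We first exhibit a realized decomposition. Cut $R^N$ by the coordinate hyperplanes and the hyperplanes $v^Tq=0$, $v\in\mathcal V$, and refine the resulting cones to a simplicial fan. Let $Q_1,\dots,Q_K$ generate its rays. Let $\lambda_k(q)$ be the coefficient of $Q_k$ in the smallest cone containing $q$, and zero if $Q_k$ is not a generator of that cone. Then (8) holds. Each $\lambda_k$ is continuous and piecewise linear, and hence is a maximum of minima of its linear pieces [16]. Since the $Q_k$ are constant, some network has the outputs (9).

The rest of the proof applies to any realized decomposition. There are constant matrices $G,Y,U,X$ such that $U\xi(q)\ge0$ and

$$Z(q)=\{h\ge0\mid Gh=Y\xi(q),\ h^TU\xi(q)=0\},\qquad X\xi(q)=\sum_k\lambda_kz(Q_k).$$

For $h\in Z(q)$, the number $\|h\|_1=\Lambda\sum_k\lambda_k$ is a fixed linear function of $\xi(q)$. The norms of these matrices thus furnish a constant $\kappa>0$ such that

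$$\|\xi(q)+(Y^TG-U^T)h\|_\infty\le\kappa\|\xi(q)\|_1\qquad\text{for all }q\text{ and }h\in Z(q). \tag{12}$$

With $c$ as in Lemma 1, let (11) be the following program in $\hat x=(\xi,\pi,\eta)$. The multipliers are named on the right.

$$\begin{aligned}
\text{minimize}\quad&\tfrac12\left(\|\xi\|^2+\|\pi\|^2+\|\eta\|^2\right)+2\kappa(c^T\xi)^2\\
\text{subject to}\quad&\xi\ge0,\quad \xi\ge W\xi+Vq &&(\mu^0,\mu^1)\\
&G^T(\pi+Y\xi)\le U\xi &&(h)\\
&\eta+X\xi\ge0,\quad M(\eta+X\xi)+q\ge0 &&(v',v)
\end{aligned} \tag{13}$$

Define $\hat P\hat u=\sum_k\zeta^k+(v,Mv)$, where the $\zeta^k$ are the blocks of $h$.

If $S(q)=\emptyset$, the last line of (13) is inconsistent and there are no KKT points. Suppose then that $S(q)\ne\emptyset$, and consider the point

$$\xi=\xi(q),\qquad\pi=-Y\xi(q),\qquad\eta=0. \tag{14}$$

By conformity, $S(Q_k)\ne\emptyset$ whenever $\lambda_k>0$. Hence $X\xi$ satisfies the inequalities of (4), and (14) is feasible. We determine all its multipliers.

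Stationarity in $\pi$ reads $Gh=Y\xi$, and complementarity for $h$ reads $h^TU\xi=0$. With $h\ge0$, these say that $h\in Z(q)$.

Stationarity in $\eta$ reads $v'=-M^Tv$. Complementarity for $(v',v)$ then becomes

$$v'^TX\xi+v^T(MX\xi+q)=q^Tv=0.$$

With $v,v'\ge0$, these say that $v\in\Omega(q)$.

In the stationarity condition for $\xi$ the terms in $v$ and $v'$ cancel, leaving

$$4\kappa(c^T\xi)c+\xi+(Y^TG-U^T)h=\mu^0+(I-W)^T\mu^1. \tag{15}$$

Since $c^T\xi\ge\frac12\|\xi\|_1$, it follows from (12) that the left side equals $4\kappa(c^T\xi)f$ for some $f$ with $\|f-c\|_\infty\le\frac12$. By Lemma 1, (15) can be satisfied with nonnegative complementary $\mu^0,\mu^1$ for every $h\in Z(q)$.

Thus $(h,v)$ ranges over exactly $Z(q)\times\Omega(q)$, which is nonempty. So (14) solves (13), and it is the only solution by strict convexity. Lemma 2 and the description of $S(q)$ preceding (5) complete the proof. □

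The fan used above may have exponentially many rays. For rational $M$ we shall use polynomially many vectors $Q_k$ which vary with $q$. Their binary digits are discontinuous in $q$, so we carry each digit multiplied by a continuous weight.

A *token* is a vector of outputs $(\lambda,\lambda\beta_1,\dots,\lambda\beta_\ell)$ such that $\lambda\ge0$ and $\beta_i\in\{0,1\}$ for every $q$. We call $\lambda$ its *weight*. The string $\beta$ encodes its *label*, usually a rational vector $Q$, and we then write the token as $(\lambda,Q)$. The label matters only where $\lambda>0$. We store each intermediate output $y$ in two new components $y_+$ and $y_-$ of (7), so that coefficients do not grow when networks are composed.

**Lemma 3** (Operations on tokens)

Each of the following is accomplished by appending a network that is constructible in polynomial time.

(a) Replacing the weight $\lambda$ by an output $\lambda'$ with $0\le\lambda'\le\lambda$.

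(b) Forming, from tokens of a common weight, a token of that weight whose label is a given polynomial-time function of their labels.

(c) Forming the output $\lambda Q$ from a token $(\lambda,Q)$.

**Proof**

(a) We have $\lambda'\beta_i=\min\{\lambda',\lambda\beta_i\}$.

(b) A polynomial-time function is computed by a Boolean circuit that can be constructed in polynomial time. On values in $\{0,\lambda\}$, negation is $y\mapsto\lambda-y$ and conjunction is the minimum.

(c) By (b), and by treating positive and negative parts separately, it suffices to consider a label $a/D$ with integers $0\le a<2^\ell$ and $1\le D\le2^\ell$. We may assume it is presented through the binary digits of $a$ and of $2^\ell-D=\sum_{i<\ell}2^i\beta_i$. Then $\lambda a$ is an output. Append the equations

$$y_i=\Big(2^{-\ell}\big(\lambda a+\sum_{j<\ell}2^jy_j\big)-2^\ell(\lambda-\lambda\beta_i)\Big)_+,\qquad i=0,\dots,\ell-1.$$

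Their matrix in $y$ is nonnegative with row sums $1-2^{-\ell}$, so they form a network. Substitution shows that its solution is $y_i=\beta_i\lambda a/D$, and that $2^{-\ell}(\lambda a+\sum_j2^jy_j)=\lambda a/D$. □

We shall use the following result [10, Proposition 1.39]. Given a rational $g\in R^N$ and a rational $0<\varepsilon<1$, one can find in polynomial time an integer $1\le D\le D_0:=2^{N^2}\varepsilon^{-N}$ and a vector $p$ such that $Dp$ is integral and $\|g-p\|_\infty\le\varepsilon/D$.

**Lemma 4** (Weighted rational approximation)

Given $N$ and a rational $0<\varepsilon<\frac12$, one can construct in polynomial time a network with tokens $(\mu_j,p_j)$, $j=0,\dots,N$, such that $\sum_j\mu_j=t:=\|q\|_\infty$ for every $q\in R^N$. Whenever $\mu_j>0$, there is an integer $1\le D_j\le D_0$ such that

$$D_jp_j\text{ is integral},\qquad\|q/t-p_j\|_\infty\le2\varepsilon/D_j. \tag{16}$$

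**Proof**

Choose the least $\ell$ with $\delta:=2^{2-\ell}\le\varepsilon/D_0$, and put $\Theta=4(N+1)/\delta$. All outputs vanish at $q=0$, so assume $t>0$. For each $j$ and each coordinate $q_l$, form

$$x_0=\tfrac12\Big(q_l+\frac{j\delta t}{N+1}\Big),\qquad x_{i+1}=t-2|x_i|,\quad i=0,\dots,\ell-2.$$

As a function of $x_0\in[-t,t]$, the number $x_i$ maps each of $2^i$ consecutive intervals of length $2^{1-i}t$ affinely onto $[-t,t]$, and vanishes at their midpoints. Hence $|x_i|$ is at least the distance from $x_0$ to the integer multiples of $\delta t/2$. Moreover, if no $x_i$ vanishes, their signs locate $q_l/t$ by bisection in an interval of length $\delta$.

For each $j$ let $\nu_j=\min\{t,\Theta\min_{l,i}|x_i|\}$. The outputs

$$\min\{\nu_j,\Theta(x_i)_+\}=\nu_j[x_i>0]$$

make up a token of weight $\nu_j$. When $\nu_j>0$, its label determines in polynomial time a rational $g$ with $\|g-q/t\|_\infty\le\delta$. Apply the approximation algorithm to $g$ by Lemma 3(b). Since $\delta\le\varepsilon/D_0$, this gives a token $(\nu_j,p_j)$ satisfying (16).

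For a fixed coordinate, the $N+1$ values of $x_0$ are equally spaced modulo $\delta t/2$. At most one of them is at distance less than $t/\Theta$ from a multiple of $\delta t/2$. There are only $N$ coordinates, so $\nu_j=t$ for some $j$. Now lower the weights successively to

$$\mu_j=\min\{\nu_j,\ t-\mu_0-\dots-\mu_{j-1}\}.$$

These sum to $t$. □

Repeated approximation expands $q$ into finitely many terms, but the later terms need not conform to $q$. The next lemma regroups them so that every term of the wrong sign is outweighed by an earlier one.

**Lemma 5** (A conformal decomposition of polynomial size)

Let $H$ be a positive integer and let $\mathcal V$ consist of all integer vectors with $\|v\|_1\le H$. In time polynomial in $N$ and $\log H$ one can construct a network with tokens $(\lambda_k,Q_k)$, $k=1,\dots,K$, which satisfy (8) for every $q\in R^N$.

**Proof**

Put $L=N(N+1)$, $\theta=1/(8L^2)$ and $\varepsilon=\theta/(4H)$. Tokens of zero weight are disregarded in the estimates below.

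*Step 1: Expansion.* Let $q^1=q$. For $l=1,\dots,N$, apply Lemma 4 to $q^l$, obtaining tokens $(\mu_{lj},p_{lj})$ which we say are of *level* $l$. With $t_l=\|q^l\|_\infty$, use Lemma 3(c) to form

$$q^{l+1}=q^l-\sum_j\mu_{lj}p_{lj}=\sum_j\mu_{lj}\,(q^l/t_l-p_{lj}). \tag{17}$$

By (16), $t_{l+1}\le2\varepsilon t_l$. Since $2\varepsilon<1$, integrality shows that $\|p_{lj}\|_\infty\le1$, and that $p_{lj}$ agrees with $q^l/t_l$ in each component where the latter is $0$ or $\pm1$. Each step therefore reduces a nonempty support. Hence $q^{N+1}=0$, and $q=\sum_{l,j}\mu_{lj}p_{lj}$ is a sum of $L$ terms.

*Step 2: Domination.* Fix $v\in\mathcal V$ with $v^Tq\ge0$, and put $a_l=v^Tq^l$. Let $(\mu,p)$ be a token of level $l$ with $v^Tp\ne0$, and let $D$ be its denominator in (16). Then $|v^Tp|\ge1/D$ and $|v^Tp-a_l/t_l|\le\theta/(2D)$. Consequently $|a_l|/t_l\ge1/(2D)$ and

$$|v^Tp-a_l/t_l|\le\theta|a_l|/t_l. \tag{18}$$

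It follows from (17) that $a_{l+1}$ lies between $-\theta a_l$ and $a_l$.

Call a token *wrong* if $v^Tp<0$. Let $(\mu,p)$ be a wrong token of level $l$. By (18), $a_l<0$. Since $a_1\ge0$, there is a level $l'<l$ with $a_{l'}>0>a_{l'+1}$. Then $|a_l|\le\theta a_{l'}$, and by (18) again,

$$\mu|v^Tp|\le2|a_l|\le2\theta a_{l'}.$$

On the other hand $\sum_j\mu_{l'j}v^Tp_{l'j}=a_{l'}-a_{l'+1}>a_{l'}$. So some token $(\mu',p')$ of level $l'$ has $\mu'v^Tp'\ge a_{l'}/(N+1)$. Since $v^Tp'\le2a_{l'}/t_{l'}$, we get

$$\mu'\ge\frac{t_{l'}}{2(N+1)}\ge2\varepsilon t_{l'}\ge t_l\ge\mu.$$

Thus each wrong token has a companion of an earlier level such that

$$\mu'\ge\mu,\qquad\mu'v^Tp'\ge4NL\,\mu|v^Tp|. \tag{19}$$

*Step 3: Regrouping.* Let $B$ be the least integer with $2^B\ge4NLHD_0$, and put $B_l=(N+1-l)B$. By Lemma 3(a) and (b), split each token $(\mu,p)$ of level $l$ into the tokens

$$(2^{-r}\mu,\ 2^rp/B_l),\qquad r=0,\dots,B_l-1.$$

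List all the new tokens as $(\omega_i,g_i)$, $i=1,\dots,K$. For $\tau>0$ put $Q(\tau)=\sum_{\omega_i\ge\tau}g_i$. Then

$$q=\sum_i\omega_ig_i=\int_0^\infty Q(\tau)\,d\tau. \tag{20}$$

We claim that $Q(\tau)$ conforms to $q$. An original token $(\mu,p)$ of level $l$ contributes a multiple $\chi p$ to $Q(\tau)$. If $\mu<\tau$ then $\chi=0$. Otherwise, summing a geometric series gives

$$\frac{\alpha}{2NB}\le\chi\le\frac{2\alpha}{B},\qquad\text{where }\alpha=\min\{\mu/\tau,\ 2^{B_l}\}. \tag{21}$$

Let $v$ be as in Step 2, let $(\mu,p)$ be a wrong token with $\chi>0$, and use primes for its companion. Then $\mu'\ge\tau$, so (21) applies to both. We also have

$$\alpha'v^Tp'\ge4NL\,\alpha|v^Tp|.$$

If $\alpha'=\mu'/\tau$, this follows from (19). If $\alpha'=2^{B_{l'}}$, it follows from $\alpha'\ge2^B\alpha$, $v^Tp'\ge1/D_0$ and $|v^Tp|\le H$. Hence (21) gives $\chi'v^Tp'\ge L\chi|v^Tp|$. Apply this to the most negative of the at most $L$ contributions to $v^TQ(\tau)$, if any is negative. We conclude that $v^TQ(\tau)\ge0$, as claimed.

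*Step 4: Computation.* Using maxima and minima, sort the weights as $\omega_{(1)}\ge\dots\ge\omega_{(K)}\ge\omega_{(K+1)}:=0$. Put $\lambda_k=\omega_{(k)}-\omega_{(k+1)}$, and put $Q_k=Q(\omega_{(k)})$ when $\lambda_k>0$. Then (8) follows from (20) and Step 3.

Each component $y$ of the $i$th token equals $0$ or $\omega_i$. The output $\min\{\lambda_k,(y-\omega_{(k+1)})_+\}$ equals $\lambda_k$ if $y=\omega_i\ge\omega_{(k)}$, and is zero otherwise. These outputs form a token of weight $\lambda_k$ whose label lists the indices $i$ with $\omega_i\ge\omega_{(k)}$ together with their $g_i$. Adding the $g_i$ by Lemma 3(b) gives $(\lambda_k,Q_k)$.

The numbers $\log D_0$, $B$ and $K$, and the lengths of all labels, are polynomial in $N$ and $\log H$. The whole construction therefore takes polynomial time. □

**Theorem 2** (Polynomial size of (11))

If $M$ is rational and positive semidefinite, then rational matrices $\hat A,\hat B,\hat C,\hat P$ satisfying Theorem 1 for every real $q$ can be computed from $M$ in polynomial time.

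**Proof**

Each $\Gamma_J$ is generated by columns of $E$, and hence is described by integer inequalities of binary length polynomial in that of $M$ [18, Theorem 10.2]. We may therefore take $\mathcal V$ as in Lemma 5 with $\log H$ polynomial.

For rational $Q$, one can find $z(Q)$, or establish infeasibility, in polynomial time by convex quadratic programming [9]. One then finds $T(Q)$ by maximizing each of the $2N$ coordinates over the polyhedron $S(Q)$. By Lemma 3, the network of Lemma 5 extends in polynomial time to one with all the outputs (9).

The labels $Q_k$ have polynomial length, so Cramer's rule gives a $\Lambda$ of polynomial length. The vector $c$ of Lemma 1 requires one linear system, and $\kappa$ in (12) requires only bounds on matrix norms. Hence (13) can be written down in polynomial time. □

If we give up uniformity in $q$, two copies of (4) are enough. The gap $z^Tw$ has a sharp minimum when a nondegenerate solution exists [13], and a sharp minimum survives a small quadratic perturbation, as in [14]. We use the second copy, perturbed lexicographically, to remove the nondegeneracy assumption.

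**Theorem 3** (Linear size with a parameter depending on $q$)

Let $M$ be positive semidefinite, let $S(q)\ne\emptyset$, and put $q(\tau)=q+(\tau,\tau^2,\dots,\tau^N)^T$. There is a $\bar\tau>0$, depending on $M$ and $q$, such that for $0<\tau<\bar\tau$ the $z$ part of the solution of the strictly convex program

$$\begin{aligned}
\underset{z,z'\ge0}{\text{minimize}}\quad&(z+z')^T\big(M(z+z')+q+q(\tau)\big)+\tfrac12\tau^{N+1}\big(\|z\|^2+\|z'\|^2\big)\\
\text{subject to}\quad&Mz+q\ge0,\qquad Mz'+q(\tau)\ge0
\end{aligned} \tag{22}$$

solves (4).

**Proof**

Since $q(\tau)\ge q$, the set $S(q(\tau))$ is nonempty. Let $\bar\zeta'$ be one of its extreme points and $J$ its support. For $v\ne0$, the polynomial $v^Tq(\tau)$ is not identically zero. There are finitely many basic sets, and their cones are closed. Hence there is a $c_1>0$ such that, for all small $\tau$, the set $J$ has $N$ elements, $\bar\zeta'_i\ge c_1\tau^N$ for $i\in J$, and $q\in\Gamma_J$. Let $\bar\zeta\in S(q)$ be the solution supported in $J$.

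The first term of the objective is convex and vanishes at $(\bar z,\bar z')$. Let $\zeta=(z,w)$ and $\zeta'=(z',w')$ correspond to any feasible point. By the gradient inequality, the first term there is at least

$$(\bar w+\bar w')^T(z+z')+(\bar z+\bar z')^T(w+w')\ \ge\ c_1\tau^N\sigma,\qquad\text{where }\sigma=\sum_{i\notin J}(\zeta_i+\zeta'_i).$$

Because $E_J$ is nonsingular, $\|z-\bar z\|+\|z'-\bar z'\|$ is at most a constant times $\sigma$. Also $\bar z$ and $\bar z'$ remain bounded as $\tau\to0$. So the second term falls below its value at $(\bar z,\bar z')$ by at most $c_2\tau^{N+1}\sigma$, with $c_2$ independent of $\tau$. Thus $(\bar z,\bar z')$ solves (22) once $c_2\tau<c_1$. □

## 3. The Quadratic Programming Problem

We return to (1). For positive semidefinite $C$, put $z=(x',x'',u)$ and

$$M=\begin{bmatrix}C&-C&A^T\\-C&C&-A^T\\-A&A&0\end{bmatrix},\qquad q=\begin{bmatrix}d\\-d\\b\end{bmatrix}. \tag{23}$$

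Then $M$ is positive semidefinite, and $\zeta\mapsto(x'-x'',u)$ maps $S(q)$ onto the set of KKT points of (1). The function (2), formed for the program (11), is

$$\hat\phi(\hat x,\hat u,\gamma):=\tfrac12\hat x^T\hat C\hat x+\hat u^T(\hat A\hat x-\hat Bq)-\tfrac\gamma2\|\hat C\hat x+\hat A^T\hat u\|^2. \tag{24}$$

The vectors $b$ and $d$ occur in (24) only in the linear term $\hat u^T\hat Bq$.

**Theorem 4** (Existence of a uniform exact penalty problem)

Let $C$ be positive semidefinite, let $A$ be arbitrary and let $\gamma>1$. Then $\hat\phi$ is concave. For all real $b$ and $d$, one fixed linear map carries the set of maximizers of $\hat\phi$ subject to $\hat u\ge0$ onto the set of KKT points of (1). In particular, a maximizer exists if and only if (1) is solvable. If $C$ and $A$ are rational, the matrices in (24) and the linear map can be computed in polynomial time.

**Proof**

The eigenvalues of $\hat C$ are at least 1. By [5, Theorems 1 and 6], $\hat\phi$ is concave and its maximizers are the KKT points of (11). Now apply Theorems 1 and 2 to (23). □

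Applying (2) to (22) in the same way gives the following.

**Corollary 1** Let $C$ be positive semidefinite, let (1) be solvable, and let $N=2n+m$. For all $\tau>0$ below a threshold depending on $C,A,b,d$, and for $\gamma>\tau^{-N-1}$, the function (2) formed for (22) and (23) is concave, and each of its maximizers gives a KKT point $(x'-x'',u)$ of (1). It has $2N$ free and $4N$ nonnegative variables.

**Remark 1**

The number of nonzero entries in the matrices of (22) is bounded by a constant multiple of $N$ plus the number in $C$ and $A$. The SOR method of [5, Algorithm 2] therefore retains its sparsity advantage in Corollary 1. Once zero constraint rows are discarded, that method converges for this function and for (24) whenever a maximizer exists, by the convergence theorem of Luo and Tseng [11].

Our next result shows that convexity is the right hypothesis in Theorem 4.

**Theorem 5** (Necessity of positive semidefiniteness)

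Suppose that $Ax\le0$ implies $x=0$. Then $(C,A)$ has a uniform exact penalty problem if and only if $C$ is positive semidefinite.

**Proof**

Sufficiency is Theorem 4. For necessity take $b=e$, so that the feasible region is compact and has $0$ in its interior. The optimal value $\psi(d)$ of (1) is finite and concave, and tends to $-\infty$ as $\|d\|\to\infty$. Let $\bar d$ maximize it.

Let $X(d)$ be the image under $P$ of the solution set of (3). It is nonempty and convex. Its graph is closed, since by the optimality conditions of (3) it is a finite union of polyhedra. Each point of $X(d)$ solves (1) and hence is a supergradient of $\psi$ at $d$. So $X(d)=\{\nabla\psi(d)\}$ wherever $\psi$ is differentiable.

The superdifferential of $\psi$ at $\bar d$ contains $0$ and is the convex hull of the limits of nearby gradients [17, Theorem 25.6]. It follows that $0\in X(\bar d)$. An interior point thus solves (1), and $C$ is positive semidefinite. □

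For positive definite $C$, the function (2) is both uniform and of linear size. We show finally that for singular $C$ no construction can always have both properties. Consider the weighted quantile problem

$$\text{minimize}\quad d_0x_0+\sum_{i=1}^{2k}d_ix_i\qquad\text{subject to}\quad x_i\ge0,\quad x_0+x_i\ge\beta_i,\quad i=1,\dots,2k, \tag{25}$$

whose constraint matrix has $6k$ nonzero entries.

**Theorem 6** (A quadratic lower bound)

For $k\ge2$, every uniform exact penalty problem (3) for (25) has $m_0\ge k^2$.

**Proof**

Write $r(\beta,d)$ for the vector in (3). For $\Sigma\subset\{1,\dots,2k\}$ put $d(\Sigma)=\sum_{i\in\Sigma}d_i$. Let $\Delta$ be the open convex cone of positive $d$ with $d_0<d_1+\dots+d_{2k}$. For $d\in\Delta$ and any $\beta$, problem (25) is solvable, and its optimal $x_0$ are the minimizers of

$$d_0x_0+\sum_id_i(\beta_i-x_0)_+. \tag{26}$$

A feasible $y$ solves (3) if and only if $s=Fy-r(\beta,d)$ vanishes on the free indices, is nonnegative on the others, and satisfies $s^Ty=0$. The triples $(\beta,d,y)$ satisfying these conditions form a finite union of polyhedra. All solutions for given data have the same $Fy$. Hence $s=s(\beta,d)$ is a function whose graph is a finite union of polyhedra, and so it is continuous on its domain.

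For an index set $I$, let $\Delta_I$ consist of the $d\in\Delta$ for which $I$ is the set of zero components of $s(0,d)$. Taking convex combinations of solutions shows that $\Delta_I$ is convex. At most $2^{m_0}$ of these sets are nonempty, and they cover $\Delta$.

We claim that the interior of $\Delta_I$ meets none of the hyperplanes $d_0=d(\Sigma)$. Suppose that an interior point $\bar d$ lies on one of them. Let $\beta_i=\varepsilon[i\in\Sigma]$, with $\varepsilon>0$ so small that $s_i(\beta,\bar d)>0$ for all $i\notin I$. Let $d^\pm(\tau)$ be obtained from $\bar d$ by adding $\pm\tau$ to $\bar d_0$. By (26), for small $\tau>0$ the only optimal $x_0$ is $0$ at $d^+(\tau)$ and is $\varepsilon$ at $d^-(\tau)$.

There are solutions $y^\pm(\tau)$ of (3) for these data which converge, as $\tau\downarrow0$, to solutions $y^\pm$ at $(\beta,\bar d)$. Indeed, for each sign, one of the finitely many polyhedra of pairs $(\tau,y)$ contains points with arbitrarily small $\tau>0$. Its projection on the $\tau$ axis is closed, so it contains a segment ending at $\tau=0$.

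Put $v=y^--y^+$. Then $Fv=0$, the support of $v$ lies in $I$, and $(Pv)_0=\varepsilon$. For $d\in\Delta_I$ we have

$$v^Tr(0,d)=-v^Ts(0,d)=0.$$

Since $\Delta_I$ has interior points and $r$ is affine, $v^Tr(\beta,d)$ does not depend on $d$. It vanishes at $\bar d$, because $y^+$ and $y^-$ have the same objective value there. Adding a multiple of $v$ therefore leaves the objective of (3) unchanged for all data $(\beta,d)$ with this $\beta$. For small $\tau$ the point

$$y^+(\tau)+\tfrac12v=\big(y^+(\tau)-\tfrac12y^+\big)+\tfrac12y^-$$

is feasible, and so it solves (3) at $(\beta,d^+(\tau))$. But it gives $x_0=\varepsilon/2$, which is not optimal. This proves the claim.

The hyperplanes $d_0=d(\Sigma)$ divide $\Delta$ into open cells. Boundaries of convex sets have measure zero, so each cell meets the interior of some $\Delta_I$. By the claim, different cells require different $I$. There are thus at most $2^{m_0}$ cells.

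Now take $d_0=2^k+\frac12$ and $d_i=2^{i-1}$ for $1\le i\le k$, and choose $d_{k+1},\dots,d_{2k}$ freely from $\{1,\dots,2^k\}$. These $2^{k^2}$ points lie in $\Delta$ and on none of the hyperplanes. Suppose two of them have values $a<a'$ in position $j>k$. Choose $\Sigma'\subset\{1,\dots,k\}$ with $d(\Sigma')=2^k-a$. The hyperplane for $\Sigma'\cup\{j\}$ separates the two points. Hence $2^{m_0}\ge2^{k^2}$. □

**Remark 2**

The proof shows that a uniform exact penalty problem for (25) must distinguish all the cells of the subset-sum arrangement, whose number is classically studied through threshold functions [8]. This explains why a decomposition as fine as that of Lemma 5 enters the construction even for so simple a linear program.

Theorem 4 is a result on what can be represented. The degree of its polynomial is high, we have no useful bound on the conditioning of (24), and we make no claim about the speed of SOR on (24) or on the function of Corollary 1. It remains open what the true exponent is between Theorems 4 and 6, and whether a uniform exact penalty problem of size polynomial in $m+n$ alone exists for all real $A$ and positive semidefinite $C$.
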